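\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\xhat}{\hat{x}}
\newcommand{\yhat}{\hat{y}}
\newcommand{\eps}{\varepsilon}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{assump}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Finite-Time Rate of Nonlinear Two-Time-Scale\\ Stochastic Approximation under Markovian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Doan (2021) bounds the mean square error of nonlinear two-time-scale stochastic approximation, driven by a geometrically mixing Markov chain, by $\Ocal(\log k/k^{2/3})$. We give a short proof under the same assumptions. Over a window in which the fast step sizes add up to a small constant, the method makes one deterministic step, up to an error that the triangle inequality controls. The only probabilistic input is the second moment of a sum of samples taken at a frozen point, and one induction gives stability and the rate together. The proof also removes the logarithm. For fast step sizes of order $1/k^{p}$ it gives the rate $\Ocal(1/k^{p})$ for every $p\in(0,1)$, and also for $p=1$ when the ratio of the two step sizes is small.
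\end{abstract}

\section{Nonlinear two-time-scale SA}

Stochastic approximation (SA) \cite{RM51} solves an equation whose left-hand side can only be sampled. Its two-time-scale form \cite{Borkar97} solves a pair of such equations,
\begin{equation}\label{eq:problem}
F(x^\star,y^\star)=0,\qquad G(x^\star,y^\star)=0,
\end{equation}
where $F,G:\Rset^d\times\Rset^d\to\Rset^d$ are the means of $F(\cdot,\cdot\,;\xi)$ and $G(\cdot,\cdot\,;\xi)$ when $\xi$ has law $\pi$. From any starting point $(x_0,y_0)$, the method computes
\begin{equation}\label{eq:alg}
\begin{aligned}
x_{k+1}&=x_k-\alpha_kF(x_k,y_k;\xi_k),\\
y_{k+1}&=y_k-\beta_kG(x_k,y_k;\xi_k).
\end{aligned}
\end{equation}
The step size $\beta_k$ is eventually much smaller than $\alpha_k$, so $x_k$ is called fast and $y_k$ slow. The samples $\xi_k$ form a Markov chain with stationary law $\pi$.

A finite-time analysis of \eqref{eq:alg} faces three difficulties. The two iterates are coupled, each sample is correlated with the point at which it is used, and nothing confines the iterates to a bounded set. Doan \cite[Theorem 1]{Doan21} obtained the rate $\Ocal(\log k/k^{2/3})$ in this setting. Our purpose is to prove that theorem by a simpler argument.

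\subsection{Motivating applications}

Gradient temporal-difference learning \cite{Maei09} has the form \eqref{eq:alg}, and its samples are consecutive transitions of one trajectory. Another example is stochastic gradient descent on Markovian data with Polyak--Ruppert averaging \cite{PJ92}. Here $F$ is a sampled gradient, $G(x,y)=y-x$ and $\beta_k=1/(k+1)$, so $y_{k+1}$ is the average of $x_0,\dots,x_k$. In the notation below, this example is the boundary case $\beta_0=1/\mu_G$ of the step size condition. Further applications are described in \cite{Doan21}.

\subsection{Main contributions}

The earlier mean square analyses discussed below expand the squared error after one iteration. This produces an inner product between the current error and the current noise, and much of the work goes into bounding its expectation. Our proof never forms that inner product.

We compare the iterates at the two ends of a window of about $h/\alpha_k$ iterations, where $h$ is a small constant. Because $h$ is small, we can freeze the iterate at the start of the window, and strong monotonicity absorbs the resulting error. Because the window contains order $1/\alpha_k$ samples, the average noise at the frozen point has root mean square of order $\sqrt{\alpha_k}$. This is already the size of the error we want to prove. No further cancellation is needed, and the triangle inequality finishes the argument.

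The proof consists of a covariance sum (Lemma~\ref{lem:noise}), an estimate for one window (Lemma~\ref{lem:window}) and an induction (Theorem~\ref{thm:main}). It needs no Poisson equation, martingale decomposition or auxiliary iterates, and no separate proof that the moments stay bounded. Doan's theorem follows in Corollary~\ref{cor:doan}, without the logarithm and without his restriction on $\beta_0/\alpha_0$.

\subsection{Related works}

Rates for linear two-time-scale SA can be found in \cite{KT04,Kaledin20}, and asymptotic rates for the nonlinear case in \cite{MP06}. Doan treated the nonlinear case in finite time, first with independent noise \cite{Doan20} and then with Markovian noise \cite{Doan21}. We take the assumptions and the residual variables from those papers. The proof in \cite{Doan21} uses nine lemmas. It bounds the two inner products by looking back one mixing time, as in \cite{SY19}, proves a uniform second moment bound, and then solves a recursion for a weighted Lyapunov function.

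The closest later result is by Chandak, Haque and Bambos \cite{CHB25}. For finite irreducible chains and contractions in arbitrary norms they prove the bound $\Ocal(\alpha_k+\beta_k^2/\alpha_k^2)$, which already has no logarithm. Even in the Euclidean case, their route requires solutions of Poisson equations, Lipschitz and growth bounds for those solutions, estimates of telescoping terms, and a boundedness lemma. Lamouri, Baudry and Gast \cite{LBG26} use the Poisson equation for constant step sizes, assuming that the iterates stay in a compact set. Singh, Borkar and Moulines \cite{SBM26} combine it with blocks of slow time to get concentration bounds and almost sure rates for projected schemes. These papers allow features that we do not treat, such as non-Euclidean contractions or transition kernels that depend on the iterates.

For martingale difference noise, Chandak \cite{Chandak25} proved the rate $\Ocal(1/k^p)$ for $p\in(1/2,1]$. The observation that averaging the slow noise removes the term $\beta_k^2/\alpha_k^2$ is his. He implements it with an auxiliary sequence, and suggests a Markovian extension through the Poisson equation. In our proof the window does the averaging, and the Markovian extension needs no extra step. Sarkar and Aggarwal \cite{SA26} show, by an example with Gaussian noise, that Lipschitz assumptions alone cannot give a slow rate better than $1/k^p$.

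Our ingredients are classical. Comparing SA with its mean dynamics over windows is the basis of the ODE method \cite{Borkar08}. On a single time scale, Gerencs\'er \cite{Ger92} derived moment bounds under mixing noise from such comparisons, and \cite{WLG19,Qian24} give more recent multistep arguments. Induction is used to control unprojected iterates in \cite{Mitra24,Chandak25}. Measuring two coupled errors by a weighted maximum comes from small-gain theory \cite{JMW96}. What we add is the observation that a single Euler step per window of fast time, estimated in root mean square, handles all three difficulties at once.

\section{Main Results}

We write $|v|$ for the Euclidean norm and $\|v\|=(\E|v|^2)^{1/2}$ for the root mean square of a random vector. We abbreviate $z=(x,y)$ and $z_k=(x_k,y_k)$. The step sizes are
\begin{equation}\label{eq:steps}
\alpha_k=\frac{\alpha_0}{(k+1)^p},\qquad \beta_k=\frac{\beta_0}{k+1},\qquad \alpha_0,\beta_0>0,\quad 0<p\le1 .
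\end{equation}
The case considered in \cite{Doan21} is $p=2/3$.

\subsection{Main Assumptions}

The following five assumptions are those of \cite{Doan21}. Lipschitz constants of functions of $z$ refer to the distance $|x-x'|+|y-y'|$, and $(x^\star,y^\star)$ is a solution of \eqref{eq:problem}.

\begin{assump}\label{as:H}
For each $y$, the map $F(\cdot,y)$ has a unique zero $H(y)$. The map $H$ is $L_H$-Lipschitz and $F$ is $L_F$-Lipschitz.
\end{assump}

\begin{assump}\label{as:F}
There is $\mu_F>0$ such that $\langle x-x',F(x,y)-F(x',y)\rangle\ge\mu_F|x-x'|^2$ for all $x,x',y$.
\end{assump}

\begin{assump}\label{as:G}
The map $G$ is $L_G$-Lipschitz, and there is $\mu_G>0$ such that, for all $y$,
\[
\langle y-y^\star,G(H(y),y)\rangle\ge\mu_G|y-y^\star|^2 .
\]
\end{assump}

\begin{assump}\label{as:samples}
For each $\xi$, the map $F(\cdot\,;\xi)$ is $L_F$-Lipschitz and $G(\cdot\,;\xi)$ is $L_G$-Lipschitz.
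\end{assump}

Geometric mixing is expressed in two ways in \cite{Doan21}, through the operators and through total variation. Either one is enough for us.

\begin{assump}\label{as:mix}
The sequence $\{\xi_k\}$ is a Markov chain on a compact space $\Xi$, with kernel $P$ and stationary law $\pi$. There is $C>0$ such that one of the following holds for all $\eta\in(0,1)$, $j\ge C\log(1/\eta)$ and $\xi\in\Xi$:
\begin{itemize}
\item[(a)] $\big|\E[F(z;\xi_j)\mid\xi_0=\xi]-F(z)\big|\le\eta$ for every $z$, and likewise for $G$;
\item[(b)] the total variation distance between $P^j(\xi,\cdot)$ and $\pi$ is at most $\eta$.
\end{itemize}
\end{assump}

As in \cite{Doan21}, the constant
\[
B=\max\Big\{\sup_{\xi}|F(0,0;\xi)|,\ \sup_{\xi}|G(0,0;\xi)|,\ L_F,\ L_G,\ L_H\Big\}
\]
is taken to be finite. We make no other use of compactness. The starting point may be random, provided that it is square integrable and that the chain is Markov with respect to $\Fcal_t=\sigma(z_0,\xi_0,\dots,\xi_t)$.

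\subsection{Preliminaries}

The residuals and their root mean squares are
\[
\xhat_k=x_k-H(y_k),\qquad \yhat_k=y_k-y^\star,\qquad X_k=\|\xhat_k\|,\qquad Y_k=\|\yhat_k\|.
\]
Put $g(y)=G(H(y),y)$ and
\[
L=(1+B)^2,\qquad \kappa=(1+B)(1+|x^\star|+|y^\star|),\qquad \sigma=2(1+B)\kappa\sqrt{2+4C}.
\]
Since $F(H(y),y)=0$, $x^\star=H(y^\star)$ and $g(y^\star)=0$, the Lipschitz conditions give
\begin{equation}\label{eq:lip}
|F(z_k)|\le L|\xhat_k|,\qquad |G(z_k)-g(y_k)|\le L|\xhat_k|,\qquad |g(y_k)|\le L|\yhat_k|.
\end{equation}
They also force $\mu_F,\mu_G\le L$. Expanding the squares, and using Assumptions \ref{as:F} and \ref{as:G} together with $\sqrt{1+t}\le1+t/2$, we get the usual bounds for a deterministic step of any length $s\ge0$:
\begin{equation}\label{eq:euler}
\begin{aligned}
|\xhat_k-sF(z_k)|&\le(1-\mu_Fs+L^2s^2)\,|\xhat_k|,\\
|\yhat_k-s\,g(y_k)|&\le(1-\mu_Gs+L^2s^2)\,|\yhat_k|.
\end{aligned}
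\end{equation}
By the triangle inequality and $|H(y_k)-x^\star|\le B|\yhat_k|$, each of $1+|x_k|+|y_k|$ and $1+|\xhat_k|+|\yhat_k|$ is at most $\kappa$ times the other. Hence, for every $\xi$,
\begin{equation}\label{eq:linear}
|F(z_k;\xi)|,\ |G(z_k;\xi)|\le B(1+|x_k|+|y_k|)\le B\kappa(1+|\xhat_k|+|\yhat_k|).
\end{equation}
In particular, iteration $k$ multiplies $1+|x_k|+|y_k|$ by at most $1+B(\alpha_k+\beta_k)$, and so
\begin{equation}\label{eq:crude}
1+X_k+Y_k\le\kappa^2e^{B\sum_{t<k}(\alpha_t+\beta_t)}(1+X_0+Y_0).
\end{equation}
We use this crude bound only to know that second moments are finite and to cover a fixed number of initial iterations.

Call a pair of integers $(k,n)$ a \emph{window} if $0\le k<n$ and $n+1\le2(k+1)$. By \eqref{eq:steps}, on a window
\begin{equation}\label{eq:two}
\alpha_n\le\alpha_t\le2\alpha_n,\qquad \beta_n\le\beta_t\le2\beta_n\qquad(k\le t\le n).
\end{equation}
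To a window we attach the numbers
\begin{equation}\label{eq:window}
m=n-k,\qquad a=\sum_{t=k}^{n-1}\alpha_t,\qquad b=\sum_{t=k}^{n-1}\beta_t,\qquad \nu=\frac{\sigma}{\sqrt m}\,(1+X_k+Y_k).
\end{equation}
The first lemma says that $\nu$ bounds the average noise at the frozen point $z_k$. The second says that a window acts like one step of lengths $a$ and $b$ with noise of size $\nu$. Both are proved in Section~\ref{sec:proofs}.

\begin{lem}\label{lem:noise}
Under Assumptions \ref{as:H}--\ref{as:mix}, for every window $(k,n)$ and $k\le j\le n$,
\[
\Big\|\sum_{t=k}^{j-1}\alpha_t\big(F(z_k;\xi_t)-F(z_k)\big)\Big\|\le a\nu,\qquad
\Big\|\sum_{t=k}^{j-1}\beta_t\big(G(z_k;\xi_t)-G(z_k)\big)\Big\|\le b\nu .
\]
\end{lem}

\begin{lem}\label{lem:window}
Under Assumptions \ref{as:H}--\ref{as:mix}, for every window $(k,n)$ with $b\le a\le\mu_F/(10L^2)$,
\begin{align}
X_n&\le(1-\mu_Fa/2)\,X_k+3L^2b\,(X_k+Y_k)+\nu,\label{eq:X}\\
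Y_n&\le(1-\mu_Gb+3L^2b^2)\,Y_k+2b\,(LX_k+\nu).\label{eq:Y}
\end{align}
\end{lem}

\subsection{Convergence Rates}

We fix a window length $h$ in fast time, a weight $\delta$ for the fast residual, a tolerance $\eps$, and the resulting noise constant $A$:
\begin{equation}\label{eq:const}
h=\frac{\mu_F}{40L^2},\qquad \delta=\frac{\mu_G}{8L},\qquad \eps=\frac{\mu_F\delta h}{20}=2L^2\delta h^2,\qquad A=\frac{\sigma}{\eps\sqrt h}.
\end{equation}
Since $L\ge\max\{1,\mu_F,\mu_G\}$, we have $h\le Lh\le1/40$, $\delta\le1/8$ and $\eps\le\min\{1,\mu_G\}/36$.

\begin{thm}\label{thm:main}
Let Assumptions \ref{as:H}--\ref{as:mix} hold, and let the step sizes be \eqref{eq:steps} with $\beta_0\ge1/\mu_G$. Let $K\ge1$ be an integer such that
\begin{equation}\label{eq:K}
A^2\alpha_K\le1\qquad\text{and}\qquad \beta_K/\alpha_K\le\delta h/2 .
\end{equation}
Such a $K$ exists whenever $p<1$, and it exists for $p=1$ if $\beta_0/\alpha_0\le\delta h/2$. Put $R=\max_{j<K}\max\{X_j/\delta,Y_j\}$. Then, for all $k\ge0$,
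\begin{equation}\label{eq:main}
\max\{X_k/\delta,\ Y_k\}\ \le\ u_k:=A\sqrt{\alpha_k}+R\Big(\frac{K}{k+1}\Big)^{\mu_G\beta_0/2}.
\end{equation}
\end{thm}

\begin{proof}
For indices below $K$, \eqref{eq:main} holds by the definition of $R$. Let $n\ge K$ and assume \eqref{eq:main} for all indices below $n$. By monotonicity, \eqref{eq:K} holds with $n$ in place of $K$.

\emph{Choice of the window.} Take $m=\lceil h/\alpha_n\rceil$ and $k=n-m$. Since $\alpha_n\le A^{-2}\le h$, we have $h\le m\alpha_n\le2h$, and therefore $m\beta_n\le\delta h^2$. Thus $m/(n+1)=m\beta_n/\beta_0\le\mu_G\delta h^2\le1/2$, so $(k,n)$ is a window. By \eqref{eq:two},
\[
b\le2\delta h^2\le h\le a\le4h=\frac{\mu_F}{10L^2},\qquad \mu_Gb\le L^2b\le\eps .
\]
So Lemma~\ref{lem:window} applies, and its coefficients are nonnegative. The induction hypothesis gives $X_k\le\delta u_k$ and $Y_k\le u_k$. From $m\ge h/\alpha_n$ we get $\sigma/\sqrt m\le\eps A\sqrt{\alpha_n}\le\eps\min\{1,u_k\}$, and hence $\nu\le3\eps u_k$.

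\emph{The bound on the errors shrinks by the factor $1-\mu_Gb/2$.} Substitute these estimates into \eqref{eq:X} and \eqref{eq:Y}. Since $\mu_F\delta h/2=10\eps$, $2L\delta=\mu_G/4$ and $9\eps\le\mu_G/4$,
\begin{align*}
X_n&\le(\delta-10\eps+6\eps+3\eps)\,u_k=(\delta-\eps)\,u_k\le\delta\,(1-\mu_Gb/2)\,u_k,\\
Y_n&\le(1-\mu_Gb+3\eps b+\mu_Gb/4+6\eps b)\,u_k\le(1-\mu_Gb/2)\,u_k .
\end{align*}

\emph{The sequence $u$ shrinks no faster.} We have $p\le1\le\mu_G\beta_0$ and $b\ge\beta_0\log\frac{n+1}{k+1}$, so
\[
u_n\ge\Big(\frac{k+1}{n+1}\Big)^{\mu_G\beta_0/2}u_k\ge e^{-\mu_Gb/2}u_k\ge(1-\mu_Gb/2)\,u_k .
\]
Therefore $X_n\le\delta u_n$ and $Y_n\le u_n$.
\end{proof}

The theorem in \cite{Doan21} is stated for the Lyapunov function
\[
V_k=Y_k^2+\omega_kX_k^2,\qquad \omega_k=\frac{2B^2}{\mu_F\mu_G}\,\frac{\beta_k}{\alpha_k}.
\]

\begin{cor}\label{cor:doan}
In the setting of Theorem~\ref{thm:main}, put $M=(A\sqrt{\alpha_0}+RK^{p/2})^2$. Then, for all $k\ge0$,
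\begin{equation}\label{eq:rate}
\max\big\{\E|x_k-H(y_k)|^2,\ \E|y_k-y^\star|^2\big\}\le\frac{M}{(k+1)^p},\qquad \E|x_k-x^\star|^2\le\frac{LM}{(k+1)^p}.
\end{equation}
In particular, for $p=2/3$, any $\alpha_0>0$ and any $\beta_0\ge1/\mu_G$,
\begin{equation}\label{eq:V}
V_k\le\frac{(1+\omega_0)M}{(k+1)^{2/3}}\qquad\text{for all }k\ge0 .
\end{equation}
Moreover, $M\le c\,(1+X_0^2+Y_0^2)$ for a constant $c$ that does not depend on the starting point.
\end{cor}

\begin{proof}
For $k\ge K$, lowering the exponent $\mu_G\beta_0/2$ in \eqref{eq:main} to $p/2$ can only increase $u_k$. For $k<K$ we have $X_k,Y_k\le R\le R(K/(k+1))^{p/2}$. This proves the first bound in \eqref{eq:rate}. The second follows from $|x_k-x^\star|\le|\xhat_k|+B|\yhat_k|$, and \eqref{eq:V} follows from $\omega_k\le\omega_0$. Finally, $A$ and $K$ do not depend on $z_0$, and \eqref{eq:crude} gives
\[
R\le\delta^{-1}\kappa^2e^{B\sum_{t<K}(\alpha_t+\beta_t)}(1+X_0+Y_0).\qedhere
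\]
\end{proof}

\begin{remark}[Comparison with Doan's statement]
Theorem 1 of \cite{Doan21} assumes $p=2/3$, $\beta_0\ge1/\mu_G$ and an upper bound on $\beta_0/\alpha_0$. It asserts that
\begin{equation}\label{eq:doan}
V_{k+1}\le\frac{(\Kcal^\star)^2V_{\Kcal^\star}}{(k+1)^2}+\frac{c_1+c_2\log((k+1)/\alpha_0)}{(k+1)^{2/3}}\qquad(k\ge\Kcal^\star).
\end{equation}
Here $c_1,c_2>0$ are explicit and affine in $X_0^2+Y_0^2$, and $\Kcal^\star$ is an index beyond which the step sizes summed over one mixing time are small. The bound \eqref{eq:V} gives \eqref{eq:doan} for every $k\ge0$, with $c_1=(1+\omega_0)M$, with $c_2=0$, and without the first term.

Our constant differs from Doan's, and we do not claim that our bound is numerically smaller at every $k$. With his values of $c_1$ and $c_2$, \eqref{eq:doan} follows from \eqref{eq:V} as soon as $c_2\log((k+1)/\alpha_0)\ge(1+\omega_0)M$. It thus holds verbatim when $\Kcal^\star$ is chosen large enough, as its definition permits.

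The proof in \cite{Doan21} uses $\beta_0\ge2/\mu_G$, whereas ours covers the whole stated range $\beta_0\ge1/\mu_G$. When $\beta_0\ge2/\mu_G$, \eqref{eq:main} shows that the starting point contributes only $\Ocal(1/k^2)$ to the mean square error. The other contribution is of order $A^2\alpha_k$, where $A^2$ is affine in the mixing constant $C$ and polynomial in $B$, $\kappa$, $1/\mu_F$ and $1/\mu_G$.
\end{remark}

\section{Proof of Main Lemmas}\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:noise}}

\begin{proof}
Put $\psi_t=F(z_k;\xi_t)-F(z_k)$ and $Q=2(1+B)\kappa(1+|\xhat_k|+|\yhat_k|)\ge1$. We claim that
\[
\big|\E[\psi_t\mid\Fcal_s]\big|\le e^{-(t-s)/C}\,Q\qquad(k\le s\le t).
\]
For $s=t$ the claim is $|\psi_t|\le Q$, which follows from \eqref{eq:linear}. For $s<t$, the point $z_k$ is $\Fcal_s$-measurable, so the Markov property lets us apply Assumption~\ref{as:mix} at $z=z_k$ with $\eta=e^{-(t-s)/C}$. Form (a) gives the bound $\eta$, and form (b) gives $2\eta\sup_\xi|F(z_k;\xi)|$. Both are at most $\eta Q$.

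Conditioning on the earlier of two times $s,t\ge k$ now gives $\E\langle\psi_s,\psi_t\rangle\le e^{-|t-s|/C}\|Q\|^2$. Since $\alpha_s\alpha_t\le(\alpha_s^2+\alpha_t^2)/2$ and $\sum_{i\in\mathbb Z}e^{-|i|/C}\le1+2C$,
\[
\Big\|\sum_{t=k}^{j-1}\alpha_t\psi_t\Big\|^2\le(1+2C)\|Q\|^2\sum_{t=k}^{n-1}\alpha_t^2\le(1+2C)\|Q\|^2\,\frac{2a^2}{m}\le a^2\nu^2 .
\]
The middle step uses $\alpha_t\le2\alpha_n\le2a/m$, which follows from \eqref{eq:two}. The same argument applies to $G$, with $\beta_t$ and $b$ in place of $\alpha_t$ and $a$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:window}}

\begin{proof}
Write $X=X_k$ and $Y=Y_k$, and note that $b\le a\le La\le1/10$. Let
\[
r=\nu+L\max_{k\le j\le n}\big(\|x_j-x_k\|+\|y_j-y_k\|\big),
\]
which is finite by \eqref{eq:crude}. Sum \eqref{eq:alg} over $k\le t<j$. Replace $F(z_t;\xi_t)$ by $F(z_k;\xi_t)$ using Assumption~\ref{as:samples}, and then by $F(z_k)$ using Lemma~\ref{lem:noise}. Do the same for $G$. For $k\le j\le n$ this gives
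\begin{equation}\label{eq:freeze}
\Big\|x_j-x_k+\sum_{t=k}^{j-1}\alpha_tF(z_k)\Big\|\le ar,\qquad
\Big\|y_j-y_k+\sum_{t=k}^{j-1}\beta_tG(z_k)\Big\|\le br .
\end{equation}
By \eqref{eq:lip}, it follows that
\begin{equation}\label{eq:move}
\|x_j-x_k\|\le a(LX+r),\qquad \|y_j-y_k\|\le b(LX+LY+r).
\end{equation}
Inserting \eqref{eq:move} into the definition of $r$ gives $r\le\nu+2L^2aX+L^2bY+2Lar$. Since $2La\le1/2$,
\begin{equation}\label{eq:r}
r\le4L^2aX+2L^2bY+2\nu\le LX+LY+2\nu .
\end{equation}

Now split each residual into a deterministic step and two errors:
\begin{align*}
\xhat_n&=\big[\xhat_k-aF(z_k)\big]+\big[x_n-x_k+aF(z_k)\big]-\big[H(y_n)-H(y_k)\big],\\
\yhat_n&=\big[\yhat_k-b\,g(y_k)\big]+\big[y_n-y_k+bG(z_k)\big]-b\big[G(z_k)-g(y_k)\big].
\end{align*}
In each line, bound the first bracket by \eqref{eq:euler} and the second by \eqref{eq:freeze}. For the third bracket, use the Lipschitz property of $H$ with \eqref{eq:move} in the first line, and \eqref{eq:lip} in the second. Together with \eqref{eq:r}, this yields
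\begin{align*}
X_n&\le(1-\mu_Fa+L^2a^2)X+ar+Lb\,(LX+LY+r)\\
&\le(1-\mu_Fa+5L^2a^2)X+(2+2a)L^2b\,(X+Y)+2(a+Lb)\nu,\\[4pt]
Y_n&\le(1-\mu_Gb+L^2b^2)Y+br+bLX\\
&\le(1-\mu_Gb+3L^2b^2)Y+(1+4La)\,bLX+2b\nu .
\end{align*}
Since $5L^2a\le\mu_F/2$ and each of $a$, $La$, $Lb$ is at most $1/10$, these imply \eqref{eq:X} and \eqref{eq:Y}.
\end{proof}

\end{document}
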